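# False Discovery Control for Invalid Instruments in Two-Sample Mendelian Randomization without Identifying the Causal Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample Mendelian randomization (MR) is vulnerable to genetic variants that affect the outcome directly. Existing guarantees for finding these invalid instruments rest on an assumption that identifies the causal effect, such as the majority rule. We show that false discovery control needs no such assumption. For independent Gaussian summary statistics with known standard errors, we construct a procedure, MR-Cert, whose false discovery proportion is at most $q$ with probability at least $1-\gamma$. This holds in finite samples, for any instrument strengths, any direct effects and any number of invalid instruments.

We then study power as the number $J$ of variants grows. Let $s$ variants be invalid, and let $L$ bound the mean z-scores. Suppose that no fixed fraction of the invalid variants agrees, to within a vanishing number of standard errors, on one admissible causal effect. If $s\gg\log(JL)$, MR-Cert is asymptotically at least as powerful as the Benjamini–Hochberg procedure that is given the true effect and run at any fixed level below $q$. If $s\gg(L^2+\log J)\log^3J$, the same holds against every procedure that is symmetric in the z-scores and controls the false discovery proportion at such a level, even one designed for the true parameters. The construction is theoretical, and its constants are not optimized.

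## 1 Introduction

Mendelian randomization estimates the effect of an exposure on an outcome by using single-nucleotide polymorphisms (SNPs) as instrumental variables. In the two-sample design, the data are SNP–exposure and SNP–outcome associations from separate genome-wide association studies. A variant with a direct, or horizontally pleiotropic, effect on the outcome is an invalid instrument. Many analyses report a list of such variants, either to remove them or to study the pathways through which they act.

One line of work obtains this list by penalization or thresholding (Kang et al., 2016; Guo et al., 2018; Windmeijer et al., 2019; Rees et al., 2019; Lin et al., 2024). Its guarantees for the list are selection consistency results. These require an identifying assumption and direct effects that are large relative to their standard errors. Qasim, Wang and Bhatt (2026) give such a result for their adaptive lasso, MR-ALasso, with a fixed number of strong instruments and a valid majority. They also classify variants by bootstrap selection frequencies, and they note that this classification has no formal error control. Outlier tests such as MR-PRESSO (Verbanck et al., 2018) use residuals from an estimated effect, so they inherit any bias in that estimate.

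A second line of work makes inference on the causal effect without relying on correct selection (Guo, 2023; Mei, Fan and Guo, 2026; Burman, Datta and Ogburn, 2026). It keeps a majority or plurality assumption and does not aim to control errors in a list of variants. Kang et al. (2024) review the earlier work in both lines.

The closest theory concerns multiple testing with an unknown null distribution (Efron, 2004). Roquain and Verzelen (2022) allow arbitrary non-null distributions and use a stricter power criterion than ours. They show that the oracle Benjamini–Hochberg (BH) procedure can be mimicked only up to about $J/\log J$ non-nulls. For Gaussian non-nulls, Kotekal and Gao (2024) and Wang, Chai and Gao (2026) obtain optimal estimators and confidence intervals for the null location. All three papers assume that nulls form a majority, and they proceed by learning the null distribution.

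In this paper, we control false discoveries without learning the causal effect. Valid variants have their mean associations on one line through the origin, whatever that effect may be. A list therefore has few false discoveries if no single line carries much of it. Our main tool counts the listed variants near a given line, with an error that is small even when the list is a tiny fraction of all variants.

This gives finite-sample error control in the Gaussian summary-data model, with no majority, relevance or separation condition. It also gives oracle power, up to an arbitrarily small slack in the level, when the invalid variants are sufficiently numerous and do not form a competing cluster. The power results cover settings in which most instruments are invalid or the causal effect cannot be estimated consistently. To our knowledge, both guarantees are new.

Section 2 sets out the model and two obstacles to error control. Section 3 gives the procedure and the main theorems. Section 4 verifies the condition on clusters in two pleiotropy models, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

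## 2 Two-Sample Mendelian Randomization Framework

### 2.1 Summary-level data model

For variants $j=1,\dots,J$, with $J\ge3$, the population associations satisfy
$$\beta_{Yj}=\theta\beta_{Xj}+\alpha_j,$$
where $\theta$ is the causal effect and $\alpha_j$ is a direct effect. Write $\mathcal V=\{j:\alpha_j=0\}$, $\mathcal A=\mathcal V^c$ and $s=|\mathcal A|$.

**Assumption 1.** The estimates $\hat\beta_{Xj}\sim N(\beta_{Xj},\sigma_{Xj}^2)$ and $\hat\beta_{Yj}\sim N(\beta_{Yj},\sigma_{Yj}^2)$ are mutually independent, with known positive variances. The analyst specifies a closed interval $\Theta\ni\theta$ and an integer $v\le|\mathcal V|$.

The default choices $\Theta=\mathbb R$ and $v=0$ impose no restriction. Taking $v=\lfloor J/2\rfloor+1$ expresses the majority rule.

Let $Z_j=(\hat\beta_{Xj}/\sigma_{Xj},\hat\beta_{Yj}/\sigma_{Yj})^\top$, so that $Z_j\sim N(\mu_j,I_2)$. Put $L=\max(1,\max_j\|\mu_j\|)$, which is unknown. For a candidate effect $t$, define
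$$\vartheta_j(t)=\arctan(t\sigma_{Xj}/\sigma_{Yj}),\qquad e_j(t)=(-\sin\vartheta_j(t),\cos\vartheta_j(t))^\top.$$
The standardized residual is
$$r_j(t)=e_j(t)^\top Z_j=\frac{\hat\beta_{Yj}-t\hat\beta_{Xj}}{(\sigma_{Yj}^2+t^2\sigma_{Xj}^2)^{1/2}}\sim N(m_j(t),1),\qquad m_j(t)=e_j(t)^\top\mu_j .$$
As in Anderson and Rubin (1949), this distribution is exact at every instrument strength. For $c\ge0$, let
$$\mathcal V_t(c)=\{j:|m_j(t)|\le c\},\qquad \mathcal T(c)=\{t\in\Theta:|\mathcal V_t(c)|\ge v-cJ\}.$$
The set $\mathcal V_t(c)$ contains the variants within $c$ standard errors of the line with slope $t$. The set $\mathcal T(c)$ contains the effects that are admissible up to tolerance $c$. In particular, $\mathcal V=\mathcal V_\theta(0)$ and $\theta\in\mathcal T(c)$.

### 2.2 Error control without identification

Fix $q,\gamma\in(0,1)$. A list $R$ of variants declared invalid has *level* $(q,\gamma)$ if
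$$P(|R\cap\mathcal V|>q|R|)\le\gamma$$
for all parameters satisfying Assumption 1. Its false discovery rate is then at most $q+\gamma$. Its power is $E|R\cap\mathcal A|/s$.

**Proposition 2.1.** Suppose Assumption 1 holds.

(i) If $\Theta=\mathbb R$ and $v\le1$, every level-$\gamma$ test of $\alpha_j=0$ rejects with probability at most $\gamma$ whenever $\beta_{Xj}\ne0$.

(ii) If $t\in\mathcal T(0)$, every list of level $(q,\gamma)$ satisfies $|R\cap\mathcal V_t(0)|\le qs/(1-q)$ with probability at least $1-2\gamma$.

See Section B.1 for the proof.

By part (i), there are no useful variant-level p-values in the absence of prior information. By part (ii), if all invalid variants share one admissible ratio, only a fraction $q/(1-q)$ of them can be found, however large their direct effects are.

## 3 Certified Selection of Invalid Instruments

A *rule* is a collection $D=(D_1,\dots,D_J)$ of Borel subsets of $\mathbb R^2$. It produces the list $R(D)=\{j:Z_j\in D_j\}$. We want to count the members of this list whose means lie near a given line.

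Fourier estimators of a null proportion (Jin, 2008; Carpentier and Verzelen, 2019) use all $J$ observations, so their noise can exceed the length of a short list. The next result provides a bounded counting function that vanishes outside the rejection region. The bound is the same for every region.

**Theorem 3.1.** For each $\eta\in(0,1/2]$ there is $M(\eta)<\infty$ with the following property. For every Borel set $E\subset\mathbb R^2$ and unit vector $e$, there is a Borel function $\Psi=\Psi_{\eta,E,e}$ with $|\Psi|\le M(\eta)1_E$ such that, for all $\mu$ and $Z\sim N(\mu,I_2)$,
$$\big(1\{|e^\top\mu|\le\eta/16\}-\eta\big)P(Z\in E)\le E\Psi(Z)\le(1+\eta)P(Z\in E),\tag{1}$$
$$E\Psi(Z)\le\eta\qquad\text{if }|e^\top\mu|>\eta.\tag{2}$$

The function is constructed in Section A.

### 3.1 Choice of the candidate rules

Fix $t_0\in\Theta$, and define the nested grids
$$\mathcal G_n=\Big\{t\in\Theta:\sum_j\{\vartheta_j(t)-\vartheta_j(t_0)\}\in2^{-n}\mathbb Z\Big\},\qquad n\ge0.$$
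Each $\vartheta_j$ is continuous and increasing, with range of length $\pi$. Hence $|\mathcal G_n|\le1+\pi J2^n$, and some $t\in\mathcal G_n$ satisfies
$$\max_j|m_j(t)-m_j(\theta)|\le L2^{-n}.\tag{3}$$

Our catalogue $\mathcal D$ contains two families of rules for each order $n\ge0$.

* **Residual rules.** Take $D_j=\{z:|e_j(t)^\top z|\ge u\}$, where $t\in\mathcal G_n$ and $u\in\{i2^{-n}:0\le i\le4^n\}$. The order-zero rule with $t=t_0$ and $u=0$ lists every variant and is denoted by $D^{\rm all}$.
* **Cell rules.** Divide $[-n,n]^2$ into squares of side $1/\lceil\log J\rceil$. From each square, take a left subrectangle covering a fraction $i/J^2$ of it, where $i\in\{0,\dots,J^2\}$ may vary between squares. Every $D_j$ is the union of these rectangles.

A rule of order $n$ in a family of size $Q$ receives weight $w(D)=2^{-n-2}/Q$. The weights sum to one. Moreover, $\log\{1/w(D)\}$ is $O(n+\log J)$ for residual rules and $O(1+n^2\log^3J)$ for cell rules.

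### 3.2 A finite-sample error control result

For $k\ge1$, put $\eta_k=2^{-k}$ and $B_k=\{M(\eta_k)+1\}^2/\eta_k$. Define
$$W_k(D,t)=\sum_j\Psi_{\eta_k,D_j,e_j(t)}(Z_j),$$
$$U_k(D,t)=W_k(D,t)+2\eta_k|R(D)|+B_k\log\frac{2^{k+1}}{\gamma\,w(D)}.$$
Also let $n(k,x)=k+4+\lceil\log_2x\rceil$ for $x\ge1$.

**Algorithm 1 (MR-Cert).**

1. Compute $\hat L=\max_j\|Z_j\|+\{2\log(2/\gamma)\}^{1/2}$.
2. For each $k$, retain the effects $\hat{\mathcal T}_k=\{t\in\mathcal G_{n(k,\hat L)}:U_k(D^{\rm all},t)\ge v\}$.
3. For each rule, compute the certificate
$$U(D)=\Big\lfloor\inf_{k\ge1}\max\big(\{0\}\cup\{U_k(D,t):t\in\hat{\mathcal T}_k\}\big)\Big\rfloor.$$
4. Among the rules with $U(D)\le q|R(D)|$, choose one that maximizes the integer $|R(D)|-U(D)$, breaking ties in a fixed order. Return its list $\hat R$. If no rule qualifies, return the empty list.

Choosing a list from simultaneous bounds follows Genovese and Wasserman (2004) and Goeman and Solari (2011). Maximizing over retained nuisance values follows Berger and Boos (1994). Step 2 is related to the searching method of Guo (2023).

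**Theorem 3.2.** Under Assumption 1,
$$P\big(|R(D)\cap\mathcal V|\le U(D)\text{ for all }D\in\mathcal D\big)\ge1-\gamma.$$
In particular, $\hat R$ has level $(q,\gamma)$. The same holds for any fixed countable catalogue that contains $D^{\rm all}$ and has positive weights summing to at most one.

See Section B.2 for the proof.

The proof also covers linkage disequilibrium within blocks. Suppose each $Z_j$ keeps its marginal distribution, but independence holds only between blocks of at most $\kappa$ variants. Theorem 3.2 then holds with $\kappa B_k$ in place of $B_k$, and the correlations need not be known.

Lists from other algorithms can be certified by Gaussian splitting (Rasines and Young, 2023). Draw independent $\xi_j\sim N(0,I_2)$ and fix $a>0$. The samples $Z_j+a\xi_j$ and $(Z_j-\xi_j/a)/(1+a^{-2})^{1/2}$ are independent, and the second follows our model with the same $\theta$ and $\mathcal V$. Lists computed from the first sample, for example along the MR-ALasso path, are rules with $D_j\in\{\emptyset,\mathbb R^2\}$. Theorem 3.2 applies to them conditionally.

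### 3.3 Statistical power

We now let $J\to\infty$ and run MR-Cert with fixed $q$ and $\gamma=1/J$. All parameters, as well as $\Theta$ and $v$, may vary with $J$. Throughout, $q'\in(0,q)$ is fixed and arbitrary.

**Assumption 2.** The invalid variants form no admissible cluster:
$$\lim_{c\downarrow0}\ \limsup_{J\to\infty}\ \sup_{t\in\mathcal T(c)}\frac{|\mathcal V_t(c)\cap\mathcal A|}{s}=0.$$

Assumption 2 is used only for power. It allows direct effects of the same order as their standard errors, and it places no upper bound on $s$. Proposition 2.1(ii) shows that a condition of this kind is needed.

Call a possibly randomized procedure $R(Z_1,\dots,Z_J)$ *symmetric* if permuting its arguments permutes the list accordingly. Such a procedure may be designed with knowledge of all the parameters. Symmetry only prevents it from recognizing a variant by its index. When $\sigma_{Yj}/\sigma_{Xj}$ is constant, this class includes oracle local false discovery rate rules (Sun and Cai, 2007) that use instrument strength as side information.

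**Theorem 3.3.** Suppose Assumptions 1 and 2 hold.

(a) Assume $\log(JL)=o(s)$, and let $R_u=\{j:|r_j(\theta)|\ge u\}$. Let $R^*$ be either

* the level-$q'$ list of Benjamini and Hochberg (1995), computed from the two-sided p-values of the $r_j(\theta)$; or
* any list $R_{\hat u}$ with $|R_{\hat u}\cap\mathcal V|\le q'|R_{\hat u}|$, where $\hat u$ may depend on the data and on all the parameters.

Then
$$|\hat R\cap\mathcal A|\ge|R^*\cap\mathcal A|-o_P(s).$$

(b) Assume $(L^2+\log J)\log^3J=o(s)$. For every sequence of symmetric procedures $R$ such that $P(|R\cap\mathcal V|>q'|R|)\to0$ at the true parameters,
$$E|\hat R\cap\mathcal A|\ge E|R\cap\mathcal A|-o(s).$$

See Section B.4 for the proof.

The competitors in Theorem 3.3 know the causal effect and need to control errors at one parameter value only. MR-Cert does not know the effect and controls errors at every parameter value.

When clusters are present, the relevant competitors are those that protect every admissible cluster. The next result makes this comparison without Assumption 2, with an error of order $o(J)$.

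**Theorem 3.4.** Suppose Assumption 1 holds and $(L^2+\log J)\log^3J=o(J)$. Fix $c>0$. Let $R$ be a sequence of symmetric procedures such that
$$\sup_{t\in\mathcal T(c)}P\big(|R\cap\mathcal V_t(c)|>q'|R|\big)\to0.\tag{4}$$
Then
$$E|\hat R\cap\mathcal A|\ge\inf_{t\in\mathcal T(c)}E|R\setminus\mathcal V_t(c)|-o(J).$$

See Section B.5 for the proof.

Condition (4) is the error requirement of Section 2.2 with a small tolerance added. Variants within $c$ standard errors count as valid, and $v$ is reduced by $cJ$. The infimum is the competitor's expected number of true discoveries under the least favorable admissible effect.

## 4 Two Models for Pleiotropy

We verify Assumption 2 in two settings patterned on the simulation designs of Qasim, Wang and Bhatt (2026). Both propositions are proved in Section B.6.

### 4.1 Model-I: dispersed direct effects

**Proposition 4.1.** Let $s/\log J\to\infty$. Suppose the means $\mu_j$, $j\in\mathcal A$, are drawn independently, and one of the following holds.

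(i) The $\beta_{Xj}$ are fixed, each $\alpha_j/\sigma_{Yj}$ has a density bounded by a constant $K$, and $|t|\sigma_{Xj}/\sigma_{Yj}\le K$ for all $t\in\Theta$.

(ii) These means have a common fixed distribution that gives zero mass to every line through the origin.

Then Assumption 2 holds almost surely, for any $v$.

In case (i), the density of $\alpha_j$ may depend on $\beta_{Xj}$. Directional pleiotropy and dependence between strength and direct effect are therefore allowed. The valid variants may be a small minority, and every $\beta_{Xj}$ may be arbitrarily close to zero. Case (ii) allows $\Theta=\mathbb R$.

### 4.2 Model-II: clustered direct effects with a valid majority

**Proposition 4.2.** Let $v=\lfloor J/2\rfloor+1$, and suppose $\sigma_{Yj}/\sigma_{Xj}$ does not depend on $j$. Suppose that, for fixed $\varepsilon,c_0,K>0$,
$$s\le(1/2-\varepsilon)J,\qquad |m_i(\theta)|\ge c_0,\qquad\|\mu_i\|\le K\|\mu_j\|\qquad(i\in\mathcal A,\ j\in\mathcal V).$$
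Then Assumption 2 holds.

Here the invalid variants may share a single ratio, and they may be stronger than the valid ones by any fixed factor.

## 5 Discussion

In the Gaussian summary-data model, invalid instruments can be listed with finite-sample error control even when the causal effect is not identified. Under Assumption 2 and the growth conditions of Theorem 3.3, ignorance of that effect costs asymptotically no power, apart from an arbitrarily small slack in the level. A majority assumption remains useful when pleiotropic variants cluster, because it can rule out the competing line.

The results have several limitations. First, our construction gives a large constant $M(\eta)$, and the search over cell rules is exponential. We have not implemented MR-Cert, and we claim no useful power at the sizes of current studies. Second, the guarantee concerns the list as a whole, as Proposition 2.1(i) shows it must when no prior information is used. Third, unlisted variants need not be valid, so the theorems do not justify a naive confidence interval based on them. Finally, Assumption 1 requires that the candidate variants were not selected using the same association estimates.

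Counting functions with small constants would be the main step towards practical use.

# Supplementary Materials

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

## A Construction of the counting function (proof of Theorem 3.1)

Write $Z=re+ye^\perp$. Then $r\sim N(m,1)$ with $m=e^\top\mu$, and $r$ is independent of $y$. We work on each slice $S=\{r:re+ye^\perp\in E\}$.

Let $P_m$ and $E_m$ refer to $N(m,1)$. For every Borel set $S\subset\mathbb R$, we construct $\psi$ with $|\psi|\le M(\eta)1_S$ such that
$$\big(1\{|m|\le\eta/16\}-\eta\big)P_m(S)\le E_m\psi\le(1+\eta)P_m(S),\qquad E_m\psi\le\eta\ \text{ if }|m|>\eta.\tag{A1}$$
Integrating (A1) over $y$ then gives (1) and (2).

Put $a=\sup\{x\ge0:|S\cap[-x,x]|\le\eta\}$ and $S'=S\cap[-a,a]$. Then $|S'|\le\eta$, with equality if $a<\infty$. Choose $a_0=a_0(\eta)\ge1$ so that
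$$2\bar\Phi(x-\eta/16)\le(\eta^2/2)\,\phi(x-3\eta/16)\qquad\text{for all }x\ge a_0.$$
This is possible because the ratio of the two sides tends to zero.

**Case 1: $a\ge a_0$.** Take $\psi=1_{S'}$. Then $0\le E_m\psi\le\min\{P_m(S),\eta\}$ for all $m$. Only the lower bound for $|m|\le\eta/16$ remains, and it is trivial if $a=\infty$.

If $a<\infty$, the set $S$ has measure at least $\eta/2$ in $[-a+\eta/4,a-\eta/4]$. For $|m|\le\eta/16$, it follows that
$$P_m(S)\ge(\eta/2)\phi(a-3\eta/16),\qquad P_m(S\setminus S')\le2\bar\Phi(a-\eta/16)\le\eta P_m(S).$$
This proves (A1).

**Case 2: $a<a_0$.** All constants below depend only on $\eta$. Put $c=\eta/6$ and $c_1=c\,\phi(a_0)$.

*Step 1: a lower bound on $P_m(S)$.* Let $x_-$ and $x_+$ be the smallest points to the left of which $S'$ has measure $\eta/3$ and $2\eta/3$, respectively. The set $S'\subset[-a_0,a_0]$ has measure at least $c$ to the right of $x_++c$, and at least $c$ to the left of $x_--c$. Since $\phi(r-m)=\phi(r)e^{mr-m^2/2}$,
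$$P_m(S)\ge c_1\exp(mx-m^2/2+c|m|)\qquad(m\in\mathbb R,\ x\in[x_-,x_+]).\tag{A2}$$

*Step 2: polynomial approximation.* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one on $|m|\le\eta/16$ and zero on $|m|\ge\eta$. Consider
$$f_{S,x}(m)=\chi(m)P_m(S)e^{m^2/2-mx},\qquad|x|\le a_0.$$
These functions are uniformly bounded, equicontinuous and supported in $[-\eta,\eta]$. They therefore form a totally bounded family in the supremum norm.

The functions $p(m)e^{-c|m|}$, with $p$ a polynomial, are dense in $C_0(\mathbb R)$. To see this classical fact, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-c|m|}\nu(dm)$ is analytic in a strip, and all its derivatives vanish at zero. Hence $\nu=0$, and the Hahn–Banach theorem gives density.

Consequently, there is a finite list of polynomials, depending only on $\eta$, such that for every $(S,x)$ some member $p$ satisfies
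$$|p(m)-f_{S,x}(m)|\le(\eta c_1/2)e^{c|m|}\qquad\text{for all }m.\tag{A3}$$
Let $d$ be the largest degree in the list.

*Step 3: moment matching inside $S$.* Let $h=a_0/N\le1$, where the integer $N$ is chosen below, and put $\delta=\eta/(6a_0)$. Divide $[-a_0,a_0]$ into $2N$ closed intervals of length $h$. At least one of them meets $S'\cap[x_-,x_+]$ in measure at least $\delta h$. Call the leftmost such interval $I$, and set
$$x=\min(I\cap[x_-,x_+]),\qquad T=\{u\in[0,1]:x+hu\in S'\}.$$
Then $|T|\ge\delta$. Let $p$ be the first polynomial in the list that satisfies (A3) for this $x$.

The Gram matrix of $1,u,\dots,u^d$ in $L^2(T)$ has its least eigenvalue bounded below by a positive constant depending only on $d$ and $\delta$. Otherwise, compactness of the unit sphere of coefficients would give a nonzero polynomial $Q$ and sets $T_i\subset[0,1]$ with $|T_i|\ge\delta$ and $\int_{T_i}Q^2\to0$. This is impossible because $Q$ has finitely many zeros.

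There is therefore a unique polynomial $g$ of degree at most $d$ with
$$\int_Tu^ig(u)\,du=p^{(i)}(0)h^{-i}\qquad(0\le i\le d),$$
and $\sup_{[0,1]}|g|\le Ch^{-d}$, where $C$ does not depend on $h$. Taylor's formula gives
$$\Big|\int_Te^{mhu}g(u)\,du-p(m)\Big|\le Ch|m|^{d+1}e^{h|m|}\le(\eta c_1/2)e^{c|m|}.\tag{A4}$$
The last inequality holds for all $m$ once $N=N(\eta)$ is large enough.

*Step 4: the function $\psi$.* Define
$$\psi(r)=\frac{(g1_T)\{(r-x)/h\}}{h\,\phi(r)}.$$
It vanishes outside $S'$ and is bounded by $Ch^{-d-1}/\phi(a_0)$. A change of variables gives
$$E_m\psi=e^{mx-m^2/2}\int_Te^{mhu}g(u)\,du.$$
Combining (A2), (A3) and (A4), we obtain
$$|E_m\psi-\chi(m)P_m(S)|\le\eta P_m(S)\qquad\text{for all }m,$$
which implies (A1).

Finally, every quantity in the construction comes from integrals over the slice, through quantiles, ordered finite choices and matrix inversion. Condition (A3) need only be checked at rational $m$. By Fubini's theorem, the resulting function is jointly Borel in $(r,y)$. ∎

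## B Proofs

For $H\subset\{1,\dots,J\}$, put $N_H(D)=\sum_{j\in H}P(Z_j\in D_j)$, and let $N(D)=E|R(D)|$. By (1) and (2), whenever $H\supset\mathcal V_t(\eta_k)$,
$$EW_k(D,t)\le N_H(D)+\eta_kN_H(D)+\eta_k|H^c|.\tag{A5}$$

### B.1 Proof of Proposition 2.1

For $t\in\mathcal T(0)$, replace $\theta$ by $t$ and each $\alpha_j$ by $\beta_{Yj}-t\beta_{Xj}$. The distribution of the data is unchanged, Assumption 1 still holds, and the valid set becomes $\mathcal V_t(0)$. Taking $t=\beta_{Yj}/\beta_{Xj}$ proves (i).

For (ii), both $|R\cap\mathcal V|\le q|R|$ and $|R\cap\mathcal V_t(0)|\le q|R|$ hold with probability at least $1-2\gamma$. The first inequality gives $|R|\le s/(1-q)$, and the second then gives the claim. ∎

### B.2 Proof of Theorem 3.2

We first record a concentration bound. If $|f_j|\le\{M(\eta_k)+1\}1_{D_j}$, then
$$P\Big(\sum_j\{f_j(Z_j)-Ef_j(Z_j)\}>\eta_kN(D)+B_kx\Big)\le e^{-x}.\tag{A6}$$
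Indeed, take $\lambda=1/B_k$, so that $|\lambda f_j|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\log Ee^{\lambda(f_j-Ef_j)}\le\lambda^2Ef_j^2\le\lambda\eta_kP(Z_j\in D_j).$$
Independence and Markov's inequality yield (A6). For independent blocks of size at most $\kappa$, apply the same argument to the block sums, with $\lambda=1/(\kappa B_k)$ and $(\sum f_j)^2\le\kappa\sum f_j^2$.

By (3), there is a nonrandom $t_k\in\mathcal G_{n(k,L)}$ with $|m_j(t_k)|\le\eta_k/16$ for every $j\in\mathcal V$. Take
$$f_j=(1\{j\in\mathcal V\}-2\eta_k)1_{D_j}-\Psi_{\eta_k,D_j,e_j(t_k)}.$$
By (1), $\sum_jEf_j(Z_j)\le-\eta_kN(D)$. Hence (A6) gives
$$P\big(|R(D)\cap\mathcal V|>U_k(D,t_k)\big)\le\gamma\,w(D)2^{-k-1}.$$
These probabilities sum to at most $\gamma/2$ over $D$ and $k$.

We also have $P(\hat L<L)\le\gamma/2$. This is trivial if $L=1$, because $\hat L>1$. Otherwise, choose $j$ with $\|\mu_j\|=L$ and use $\|Z_j\|\ge\mu_j^\top Z_j/L\sim N(L,1)$.

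Outside these exceptional events, $t_k\in\mathcal G_{n(k,\hat L)}$ and $U_k(D^{\rm all},t_k)\ge|\mathcal V|\ge v$. Thus $t_k\in\hat{\mathcal T}_k$ for every $k$. Since $|R(D)\cap\mathcal V|$ is an integer, it is at most $U(D)$ for every $D$. ∎

### B.3 Two comparison lemmas

The first lemma shows that MR-Cert does as well as any catalogue rule with a small expected certificate.

**Lemma B.1.** Let $\ell=\ell_J\le J$ satisfy $\log(JL)=o(\ell)$. Let $D=D^{(J)}\in\mathcal D$ be nonrandom, with $\log\{1/w(D)\}=o(\ell)$ and $N(D)=O(\ell)$. Suppose numbers $F=F_J\ge0$ satisfy $F\le q'N(D)+o(\ell)$ and
$$\lim_{k\to\infty}\limsup_{J\to\infty}\ \ell^{-1}\Big(\sup_{t\in\mathcal T(5\eta_k)}EW_k(D,t)-F\Big)_+=0.\tag{A7}$$
Then $|\hat R\cap\mathcal A|\ge N(D)-F-o_P(\ell)$. Consequently, $E|\hat R\cap\mathcal A|\ge N(D)-F-o(\ell)$.

*Proof.* Fix $k$ and write $\eta=\eta_k$. With probability at least $1-1/J$,
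$$\hat L\le\bar L:=L+2\sqrt{\log J}+\sqrt{2\log(2J)}.$$
The nonrandom grid $\mathcal G=\mathcal G_{n(k,\bar L)}$ satisfies $\log(J|\mathcal G|)=o(\ell)$. Apply (A6) with $x=\log(J|\mathcal G|)$ at each grid point, for both $D$ and $D^{\rm all}$. Together with (A5), this shows that, with probability tending to one, every $t\in\mathcal G$ satisfies
$$U_k(D^{\rm all},t)\le|\mathcal V_t(\eta)|+4\eta J+o(\ell),$$
$$U_k(D,t)\le EW_k(D,t)+\eta N(D)+2\eta|R(D)|+o(\ell).$$
The first inequality gives $\hat{\mathcal T}_k\subset\mathcal T(5\eta)$ for large $J$.

Chebyshev's inequality gives $|R(D)|=N(D)+o_P(\ell)$. Since $k$ is arbitrary, the second inequality and (A7) imply $U(D)\le F+o_P(\ell)$.

It suffices to treat subsequences along which $N(D)/\ell$ converges. If the limit is zero, the conclusion is trivial. If it is positive, then $q'<q$ implies $U(D)\le q|R(D)|$ with probability tending to one. Step 4 of the algorithm and Theorem 3.2 then give, with probability tending to one,
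$$|\hat R\cap\mathcal A|\ge|R(D)|-U(D)\ge N(D)-F-o_P(\ell).$$
The statement about expectations follows because the shortfall is always $O(\ell)$. ∎

Under Assumption 2, condition (A7) holds with $\ell=s$ and $F=N_{\mathcal V}(D)$ whenever $N(D)=O(s)$. Indeed, (A5) with $H=\mathcal V\cup\mathcal V_t(\eta_k)$ gives
$$EW_k(D,t)\le N_{\mathcal V}(D)+|\mathcal V_t(5\eta_k)\cap\mathcal A|+\eta_kN(D)+\eta_ks.\tag{A8}$$

The second lemma replaces a symmetric procedure by a cell rule. Comparisons of this type go back to Hannan and Robbins (1955), and Han and Niles-Weed (2024) establish approximate independence for permutation mixtures. We prove the form needed here directly.

**Lemma B.2.** Let $R$ be symmetric, with $|R|\le b$ always. Suppose $(L^2+\log J)\log^3J=o(b)$. Then there is a cell rule $D$ with $\log\{1/w(D)\}=o(b)$ and
$$\max_H\big|N_H(D)-E|R\cap H|\big|=o(b).$$

*Proof.* Let $\pi$ be an independent uniform permutation, and put $\tilde Z_i=Z_{\pi(i)}$. Define
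$$f(z)=P\{1\in R(\tilde Z)\mid\tilde Z_1=z\}.$$
Fix $H$ and let $h_i=1\{\pi(i)\in H\}$. Let $Q$ be the joint law of the pairs $(\tilde Z_i,h_i)$, and let $Q_0$ be the product of their $J$ marginals.

*Step 1: an entropy bound.* Let $p_j$ be the density of $(Z_j,1\{j\in H\})$ on $\mathbb R^2\times\{0,1\}$, and let $\bar p=J^{-1}\sum_jp_j$. Given $\pi(1),\dots,\pi(i-1)$, the $i$th pair is independent of the earlier pairs. Its density is $\bar p_k$, the average of the $p_j$ over a uniformly random subset of size $k=J-i+1$.

The variance formula for sampling without replacement gives, pointwise,
$$E(\bar p_k-\bar p)^2\le\frac1{kJ}\sum_jp_j^2\le\frac{\bar p\,\max_jp_j}{k}.$$
Every mean lies in $[-L,L]^2$, so $\int\max_jp_j\le2(1+2L/\sqrt{2\pi})^2\le2(1+L)^2$. The chain rule, convexity and the bound $\mathrm{KL}\le\chi^2$ now give
$$\mathrm{KL}(Q\|Q_0)\le\sum_{k=1}^JE\int\frac{(\bar p_k-\bar p)^2}{\bar p}\le\Lambda:=2(1+L)^2(1+\log J).$$

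*Step 2: reduction to $f$.* Put $\rho(z)=P(h_1=1\mid\tilde Z_1=z)$ and
$$\Delta=\sum_{i\in R(\tilde Z)}\{h_i-\rho(\tilde Z_i)\}.$$
Symmetry and Bayes' formula give
$$E_Q\Delta=E|R\cap H|-\sum_{j\in H}Ef(Z_j).$$
Under $Q_0$, the $h_i$ are independent given $\tilde Z$ and any randomization used by $R$. Hoeffding's lemma therefore gives $E_{Q_0}e^{\lambda\Delta}\le e^{\lambda^2b/8}$ for all real $\lambda$. By the variational inequality for relative entropy, $\lambda E_Q\Delta\le\Lambda+\lambda^2b/8$. Optimizing over $\lambda$ yields
$$|E_Q\Delta|\le\sqrt{b\Lambda/2}=o(b).$$
Neither $f$ nor this bound depends on $H$. Also, $\sum_jEf(Z_j)=E|R|\le b$.

*Step 3: discretization.* Take $n=\lceil L+2\sqrt{\log J}\rceil$. In each square, let $D$ cover a fraction equal to the average of $f$ there, rounded down to a multiple of $J^{-2}$.

The disc of radius $2\sqrt{\log J}$ around $\mu_j$ lies in $[-n,n]^2$ and contains $Z_j$ with probability $1-J^{-2}$. On each square that meets this disc, the density of $Z_j$ varies by a factor of $1+O(1/\sqrt{\log J})$. Hence, uniformly in $j$,
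$$|P(Z_j\in D_j)-Ef(Z_j)|\le o(1)\,Ef(Z_j)+O(J^{-2}).$$
Summing over $j\in H$ gives an error of $o(b)$. Finally, $\log\{1/w(D)\}=O(n^2\log^3J)=o(b)$. ∎

### B.4 Proof of Theorem 3.3

Put $C=1/(1-q')$.

*Part (a).* Define the continuous nonincreasing functions
$$F_0(u)=E|R_u\cap\mathcal V|=2|\mathcal V|\bar\Phi(u),\qquad F_1(u)=E|R_u\cap\mathcal A|.$$
There is nothing to prove on the event that $R^*$ is empty. Otherwise $R^*=R_{\hat u}$, where $\hat u\ge0$ satisfies
$$\min\{F_0(\hat u),|R_{\hat u}\cap\mathcal V|\}\le q'|R_{\hat u}|.\tag{A9}$$
For BH, take $\hat u$ to be the smallest rejected absolute residual, so that $2J\bar\Phi(\hat u)\le q'|R_{\hat u}|$.

Let $u_0$ be the smallest $u\ge0$ with $F_0(u)\le2Cs$, and suppose first that $u_0>0$. The valid residuals are independent and identically distributed, so $|R_u\cap\mathcal V|/F_0(u)$ is a martingale in $u$ with mean one. Its variance at $u_0$ is at most $1/(2Cs)$. By Doob's inequality, it tends to one in probability, uniformly on $[0,u_0]$.

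If $\hat u<u_0$, then (A9) would give $F_0(\hat u)\le\{1+o_P(1)\}q'Cs$, whereas $F_0(\hat u)\ge2Cs$. Thus $\hat u\ge u_0$ with probability tending to one. This also holds trivially when $u_0=0$.

On $[u_0,\infty)$, both counts have means and variances of order at most $s$. For fixed $\varepsilon>0$, apply Chebyshev's inequality at the finitely many thresholds where a mean has dropped by a multiple of $\varepsilon s$, and use monotonicity between them. This shows that both counts differ from their means by $o_P(s)$, uniformly in $u\ge u_0$. Choose $\varepsilon_J\to0$, with $\varepsilon_Js\ge1$, so that both deviations are at most $\varepsilon_Js/3$ with probability tending to one.

Let $u^*$ be the smallest $u\ge u_0$ such that
$$F_0(u)\le q'\{F_0(u)+F_1(u)\}+\varepsilon_Js.$$
We have $u^*\le\sqrt{2\log J}$, since $F_0(\sqrt{2\log J})\le1$. By (A9), $\hat u\ge u^*$ with probability tending to one. Therefore
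$$|R^*\cap\mathcal A|\le F_1(u^*)+o_P(s).$$

Take $n=\lceil\log_2(J^2L)\rceil$. By (3), there is a residual rule $D$ of order $n$ whose rejection probabilities differ from those of $R_{u^*}$ by $O(J^{-2})$, uniformly in $j$. It satisfies
$$N_{\mathcal V}(D)=F_0(u^*)+o(1),\qquad N_{\mathcal A}(D)=F_1(u^*)+o(1),\qquad\log\{1/w(D)\}=O(\log(JL)).$$
By (A8), Lemma B.1 applies with $\ell=s$ and $F=N_{\mathcal V}(D)$. It gives $|\hat R\cap\mathcal A|\ge F_1(u^*)-o_P(s)$, which proves (a).

*Part (b).* Replace $R$ by the empty list whenever $|R|>Cs$. This preserves symmetry and occurs only when $|R\cap\mathcal V|>q'|R|$. It therefore changes $E|R\cap\mathcal A|$ by $o(s)$. The truncated list satisfies
$$E|R\cap\mathcal V|\le q'E|R|+o(s).$$
Lemma B.2, with $b=Cs$, gives a rule $D$ with $\log\{1/w(D)\}=o(s)$ and
$$N(D)=O(s),\qquad N_{\mathcal V}(D)\le q'N(D)+o(s),\qquad N_{\mathcal A}(D)=E|R\cap\mathcal A|+o(s).$$
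Inequality (A8) and Lemma B.1 complete the proof. ∎

### B.5 Proof of Theorem 3.4

Apply Lemma B.2 with $b=J$ to obtain $D$, and put
$$F=\sup_{t\in\mathcal T(c)}E|R\cap\mathcal V_t(c)|.$$
By (4), $F\le q'E|R|+o(J)=q'N(D)+o(J)$.

If $5\eta_k\le c$, then $\mathcal T(5\eta_k)\subset\mathcal T(c)$. Inequality (A5) with $H=\mathcal V_t(c)$ gives
$$EW_k(D,t)\le F+\eta_kJ+o(J),$$
uniformly over $t\in\mathcal T(5\eta_k)$. Hence (A7) holds with $\ell=J$. Lemma B.1 yields $E|\hat R\cap\mathcal A|\ge E|R|-F-o(J)$, which is the claim. ∎

### B.6 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* In both cases there is a function $\omega$, with $\omega(c)\to0$ as $c\downarrow0$, such that
$$P(|m_j(t)|\le c)\le\omega(c)\qquad(j\in\mathcal A,\ t\in\Theta).$$
In case (i), $m_j(t)$ equals $\cos\vartheta_j(t)\,\alpha_j/\sigma_{Yj}$ plus a constant, so we may take $\omega(c)=2cK\sqrt{1+K^2}$. In case (ii), take $\omega(c)=\sup_{\|e\|=1}P(|e^\top\mu_j|\le c)$. If this did not tend to zero, a convergent subsequence of directions would give a line of positive mass.

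Each set $\{t\in\Theta:|m_j(t)|\le c\}$ is closed and is defined by a quadratic inequality. It therefore has at most two boundary points relative to $\Theta$. The maximum of $|\mathcal V_t(c)\cap\mathcal A|$ over $\Theta$ is attained at $t_0$ or at one of these at most $2s$ points.

Condition on the mean that defines such a point. The other indicators are then independent, with means at most $\omega(c)$. Hoeffding's inequality gives
$$P\Big(\sup_{t\in\Theta}|\mathcal V_t(c)\cap\mathcal A|>1+\{\omega(c)+c\}s\Big)\le(2s+1)e^{-2c^2s}.$$
The right side is summable in $J$, because $s/\log J\to\infty$. Apply the Borel–Cantelli lemma for $c=1,1/2,1/3,\dots$ and use monotonicity in $c$. ∎

*Proposition 4.2.* Take $c<\min\{\varepsilon,c_0/2,c_0/(2K)\}$, and suppose $i\in\mathcal V_t(c)\cap\mathcal A$. The angle $\delta=\vartheta_j(t)-\vartheta_j(\theta)$ does not depend on $j$. Rotating coordinates gives
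$$c_0\le|m_i(\theta)|\le c+|\sin\delta|\,\|\mu_i\|.$$
Every valid $j$ therefore satisfies
$$|m_j(t)|=|\sin\delta|\,\|\mu_j\|\ge c_0/(2K)>c.$$
Hence $|\mathcal V_t(c)|\le s<v-cJ$, so $t\notin\mathcal T(c)$. The supremum in Assumption 2 is thus zero for all sufficiently small $c$. ∎
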